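# Spurious Dependence Created by Smoothing: Thresholds and Limits for the Maximal Information Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi and Baraniuk proposed detecting noisy associations by averaging each response over $k$ neighbors and then computing a uniform-grid version of the maximal information coefficient (MIC). We determine when such smoothing creates dependence. Take $n$ samples of a continuous predictor and an independent response, and grids of at most $B$ cells, where $k,B\to\infty$ and $k=o(n)$. Put $\theta=kB/n$. For every non-constant response law, the expected MIC after smoothing has order $\theta\log(1+1/\theta)$, and the MIC tends to 1 if $\theta\to\infty$. For Gaussian noise we prove three further results. The uniform-grid version has the same threshold when the predictor is uniform. On an equispaced design, a linear denoiser can be rate-optimal for Hölder order $\beta\le1$ and have vanishing MIC on pure noise if and only if $B=o(n^{1/(2\beta+1)})$. Finally, when two independent variables pass through any common local linear smoother with rows of equal norm, a formula in the distances between the rows gives the uniform-grid score, up to a subpolynomial change of $B$.

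## I. Introduction

A common way to explore a large dataset is to score every pair of variables and inspect the pairs that score highest. The measurements are often denoised first. The score is then computed from points that are no longer independent, although its guarantees assume that they are.

Rényi [2] asked that a measure of dependence be 0 for independent variables and 1 for functionally related ones. The MIC [3] pursues this by maximizing a normalized mutual information over grids. The authors in [4] have identified its population value, and the authors in [5] have repaired the consistency proof for grids of $n^\alpha$ cells with $\alpha<1/2$. These results concern independent observations.

Mousavi and Baraniuk [1] have replaced the optimized grids by uniform ones, obtaining the U-MIC. To obtain a consistent detector under unbounded noise, they average over nearest neighbors and choose the window that minimizes a bound on the mean squared error. They prove that the averaged noise tends to zero. They do not examine the smoothed score under independence. Both scores are scale invariant, so small noise can still receive a large score.

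It has long been known that averaging gives noise the appearance of structure [6] and that serial correlation reduces the effective sample size [7]. The authors in [8] have documented false associations caused by smoothing in single-cell data. In [9], the MIC is shown to approach 1 on some noisy, dependent distributions. We know of no earlier threshold or limit theorem for the MIC of smoothed data.

In this paper we prove three main results.

- **A distribution-free threshold (Theorem III.3).** Let $k,B\to\infty$ and $k=o(n)$. For any non-constant independent response, the smoothed MIC tends to 0 exactly when $kB=o(n)$. It tends to 1 when $kB/n\to\infty$. The same holds for the U-MIC with a uniform predictor and Gaussian response (Theorem III.4). Hence, with the parameters given in [1] for Lipschitz functions, *independent Gaussian noise has limiting score 1*.
- **An obstruction for all linear denoisers (Theorem III.5).** Consider Gaussian regression on an equispaced design, with Hölder order $\beta\le1$. If $B$ is at least a constant times $n^{1/(2\beta+1)}$, every rate-optimal linear denoiser gives pure noise an expected MIC bounded away from 0. This condition on $B$ is sharp.
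- **A formula for two smoothed variables (Theorem III.6).** Apply any local linear smoother with rows of equal norm to two independent Gaussian variables. The distances between its rows determine the U-MIC, up to a subpolynomial change of budget. Three smoothers with the same order of variance reduction have the limits $0$, $1/3$ and $1$.

We borrow three ideas. Lemma III.2 is Peres's noise sensitivity argument [10], which was extended to general product laws in [11]. Splitting a moving average into independent subsequences goes back to [12]. The kernels in Lemma III.7 adapt the dimension profiles used for random projections in [13], [14].

Section II fixes the definitions. Section III proves the main results, Section IV applies them to common smoothers, and Section V concludes.

## II. The Maximal Information Coefficient (MIC)

### A. Definition and Properties

Let $D$ be a dataset of $N$ points. Partition the first axis into at most $\ell$ intervals and the second into at most $q$ intervals. Let $P$ and $Q$ be the column and row of a uniformly chosen point of $D$. For an integer budget $B\ge4$,

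$$\mathrm{MIC}_B(D)=\max_{\ell,q\ge2,\ \ell q\le B}\ \max_{P,Q}\ \frac{I(P;Q)}{\log\min(\ell,q)}.$$

The score $\text{U-MIC}_B(D)$ uses only the partitions $P_\ell,Q_q$ of the two observed ranges into intervals of equal width. Thus $0\le\text{U-MIC}_B\le\mathrm{MIC}_B\le1$, and both are nondecreasing in $B$.

Logarithms are natural and $H_b$ is the binary entropy. The letters $c,C$ denote positive constants, absolute unless we say otherwise. Limits of random quantities are in probability. We use four elementary properties (see [15]).

- *Pinsker.* Suppose there are two rows. If column $j$ has $n_j$ points, a fraction $p_j$ of them in the upper row, and $\bar p$ is the overall fraction, then
$$I(P;Q)\ge2\sum_j\frac{n_j}{N}(p_j-\bar p)^2.\tag{1}$$
- *Fano.* If a function of $P$ predicts a binary $Q$ with error rate $\varepsilon$, then $H(Q|P)\le H_b(\varepsilon)$.
- *Refinement.* Let $Q'$ be any labeling of the points. Let $\omega$ be the fraction of points in classes of $Q'$ on which $Q$ is not constant. The chain rule gives
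$$I(P;Q)\le I(P;Q')+\omega\log\min(\ell,q).\tag{2}$$
- *Stability.* Relabeling or adding a fraction $\varepsilon$ of the points changes $I(P;Q)/\log\min(\ell,q)$ by at most $\varepsilon+3H_b(\varepsilon)$. Indeed, conditioning on the indicator of these points changes $I$ by at most $H_b(\varepsilon)$.

### B. Smoothing Algorithm

Take $n$ independent copies of $(X,Y)$ with $X\sim U[0,1]$. The MIC depends only on order, so our statements about it cover every $X$ without atoms. Sort the sample so that $x_1<\dots<x_n$. For odd $k$, put $N=n-k+1$ and

$$\bar x_i=x_{i+(k-1)/2},\qquad \bar y_i=\frac{y_i+\dots+y_{i+k-1}}{k},\qquad \bar D=\{(\bar x_i,\bar y_i)\}_{i=1}^N.$$

This is the average used in the error analysis of [1], with incomplete windows discarded. Unless stated otherwise, we assume

$$k\to\infty,\qquad k=o(n),\qquad B\to\infty,\tag{3}$$

and we write $\theta=kB/n$.

## III. The MIC After Smoothing

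### A. Dependent Setting

We first confirm that smoothing has the intended effect when there is a signal.

**Proposition III.1.** *Assume (3) and $\mathbb E|Y|<\infty$, and let $h(x)=\mathbb E[Y|X=x]$.*

*(a) If $h(X)$ has no atoms, then $\mathrm{MIC}_B(\bar D)\to1$.*

*(b) Suppose $h$ is continuous, $h(X)$ has a density, $Y-h(X)$ is Gaussian and independent of $X$, and $k/\log n\to\infty$. Then $\text{U-MIC}_B(\bar D)\to1$.*

*Proof of Proposition III.1.* (a) We use the standard approximation argument of [16]. Given $\varepsilon>0$, truncate $Y$ and approximate its regression function to write $Y=g(X)+Z+R$. Here $g$ is continuous, $Z$ is bounded, $\mathbb E[Z|X]=0$, and $\mathbb E|R|+\mathbb E|g(X)-h(X)|\le\varepsilon$.

The window widths tend to zero uniformly. The averages of $Z$ have conditional variance $O(1/k)$. Averaging does not increase the sum of the absolute values of $R$. Hence $N^{-1}\sum_i|\bar y_i-h(\bar x_i)|\to0$.

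Cut the rows at a median $t$ of $h(X)$. The row of point $i$ agrees with $\mathbf 1\{h(\bar x_i)>t\}$ outside a vanishing fraction of points, so $H(Q)\to\log2$. Approximate $\{h>t\}$ in measure by a finite union of intervals, and use their endpoints as column boundaries. Fano's inequality makes $H(Q|P)$ arbitrarily small.

(b) A Gaussian union bound, as in [1], gives $\max_i|\bar y_i-h(\bar x_i)|\to0$. For fixed $\ell,q$, the information therefore converges to that of $(X,h(X))$ on the uniform grid of $[0,1]\times h([0,1])$. As $\ell\to\infty$, this tends to the entropy of $h(X)$ in $q$ equal bins. For a law with a density on a bounded interval, that entropy is $(1+o(1))\log q$ [17]. Now let $q\to\infty$. ∎

### B. Independent Setting

Let $Y$ be independent of $X$. The sorted responses $y_1,\dots,y_n$ are then i.i.d. and independent of the $x_i$. Whatever their law, nearby averages usually lie on the same side of a horizontal line.

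**Lemma III.2.** *For any $t$, the indicators $f_i=\mathbf 1\{\bar y_i>t\}$ satisfy $\mathbb P(f_i\ne f_{i+j})\le\sqrt{2j/k}$ for $j\ge0$.*

*Proof of Lemma III.2.* We may assume $1\le j\le k$. Split $k$ summands into $r=\lfloor k/j\rfloor$ groups of size $j$ and a remainder. Draw two independent copies of each group, and let independent uniform signs $\sigma_1,\dots,\sigma_r$ select the copies to be summed. Let $g(\sigma)=\pm1$ record whether the total exceeds $kt$. Flipping any one sign changes $g$ with probability $\mathbb P(f_i\ne f_{i+j})$.

Condition on all the summands. Then $g$ is monotone, in one direction or the other, in each sign. So flipping $\sigma_s$ changes $g$ with probability $|\mathbb E_\sigma[g\sigma_s]|$. By Bessel's inequality the squares of these numbers sum to at most 1. Their average is thus at most $r^{-1/2}\le\sqrt{2j/k}$. ∎

We also use two classical facts. Bounded increasing functions of independent real variables are nonnegatively correlated (Harris's inequality; see [18]). The largest atom of a sum of $k$ i.i.d. non-constant variables tends to zero as $k\to\infty$ [19].

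**Theorem III.3.** *Assume (3), and let $Y$ be non-constant and independent of $X$. There are absolute constants $c,C$ such that, for all sufficiently large $n$,*

$$c\,\theta\log(1+1/\theta)\le\mathbb E\,\mathrm{MIC}_B(\bar D)\le C\,\theta\log(1+1/\theta).$$

*In particular, $\mathrm{MIC}_B(\bar D)\to0$ if and only if $kB=o(n)$. If $\theta\to\infty$, then $\mathrm{MIC}_B(\bar D)\to1$. The upper bound holds without (3) whenever $1\le k\le n/2$.*

*Proof of Theorem III.3.* **Upper bound.** Put $m=\lceil N/k\rceil$. If $B>m$, then $\theta\ge1/2$ and the bound is trivial. So assume $B\le m$, which gives $\theta\le2$.

Let $U_i$ be the probability integral transform of $\bar y_i$, with atoms spread by independent randomization. Then $U_i$ is uniform on $(0,1)$, and the rows of any grid are intervals of $U$-values. Divide $(0,1)$ into $m$ equal bins.

A row partition $Q$ splits fewer than $q$ bins. Form $Q'$ by making each split bin one part and merging the unsplit bins within each row. It has at most $2q$ parts. Let $\nu$ be the law of $Q'$ under the uniform measure, and let $\hat\nu_j$ be its empirical law in column $j$. Put

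$$\Delta=\sum_j\frac{n_j}{N}\,\mathrm{KL}(\hat\nu_j\|\nu).$$

Then $I(P;Q')\le\Delta$. For any set $S$ of parts, the variational formula for divergence gives $\hat\nu_j(S)\le\mathrm{KL}(\hat\nu_j\|\nu)+(e-1)\nu(S)$. The split bins therefore hold a fraction at most $\Delta+2q/m$ of the points. By (2),

$$\frac{I(P;Q)}{\log\min(\ell,q)}\le3\Delta+\frac Bm.\tag{4}$$

Now split the indices into residue classes modulo $k$. Each class has at most $m$ members, and its $U_i$ are independent. Define $L_r=\sum_j n_{rj}\mathrm{KL}(\hat\nu_{rj}\|\nu)$, where the counts and empirical laws use only class $r$. Convexity gives $N\Delta\le\sum_rL_r$.

Put $M=\binom{m+2B}{2B}$. Fix a partition of class $r$ into consecutive groups and a partition of the bins into consecutive groups, with at most $2B$ cells in all. There are at most $M$ possible tables of counts. By the method of types [15], each table has probability at most $e^{-L_r}$. Hence $\mathbb Ee^{L_r}\le M$.

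Each partition is specified by the sizes of its parts, so there are at most $M^2$ pairs of partitions. Jensen's inequality gives

$$\mathbb E\max L_r\le3\log M\le6B\log\Big(e\Big(1+\frac m{2B}\Big)\Big).$$

Sum over the $k$ classes and substitute in (4). Since $N\ge n/2$ and $m\le2n/k$, the upper bound follows.

**Lower bound.** Cut the rows at a median $t$ of $\bar y_1$. Atoms vanish, so $\mathbb Ef_i\to1/2$. The average $\bar p$ of the $f_i$ has variance $O(k/N)$, so $\bar p\to1/2$.

Let $b=\lfloor k/2048\rfloor$. Call a block of $b$ consecutive indices *high* if at least $3/4$ of its $f_i$ equal 1. By Lemma III.2, the expected fraction of a block that disagrees with its first indicator is at most $1/32$. By Markov's inequality, a block is high with probability at least $\mathbb Ef_1-1/8\ge1/4$. Being high is an increasing event. Thus $R$ consecutive blocks are all high with probability at least $4^{-R}$.

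Suppose $\theta\le\theta_0$, a small absolute constant, and take $R=\lfloor\frac14\log(1/\theta)\rfloor\ge2$. A stretch of $R$ blocks depends on fewer than $Rk$ consecutive responses. We can therefore place $\lfloor n/(Rk)\rfloor\ge B/(2R\theta)$ independent stretches. The number of stretches whose blocks are all high is binomial, with mean at least $B/(2R\sqrt\theta)\ge B$. With probability tending to 1 it is at least $\lfloor B/5\rfloor$.

Use $\lfloor B/5\rfloor$ such stretches and the gaps around them as columns. There are at most $B/2$ columns, and (1) gives

$$I(P;Q)\ge2\,\frac{\lfloor B/5\rfloor Rb}{N}\Big(\frac34-\bar p\Big)^2\ge c\,\theta\log(1/\theta)$$

with probability tending to 1. If $\theta>\theta_0$, apply this argument to the smaller budget $\lfloor\theta_0n/k\rfloor$, which also diverges.

**Convergence to 1.** Keep the same rows and use columns of $L=\lceil N/\lfloor B/2\rfloor\rceil$ consecutive points. If $\theta\to\infty$, then $L/k\to0$. Predict each $f_i$ by the first indicator in its column. By Lemma III.2 the expected error rate is at most $\sqrt{2L/k}\to0$. Hence $H(Q|P)\to0$, while $H(Q)\to\log2$. ∎

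Optimizing the grid is not the cause of this failure, since uniform grids have the same threshold.

**Theorem III.4.** *Assume (3), and let $Y$ be Gaussian, non-constant and independent of $X\sim U[0,1]$. Then $\text{U-MIC}_B(\bar D)\to0$ if and only if $\theta\to0$. If $\theta\to\infty$, then $\text{U-MIC}_B(\bar D)\to1$.*

*Proof of Theorem III.4.* The case $\theta\to0$ follows from Theorem III.3. For the rest, let $G_i$ be $\bar y_i$ standardized. We first show that the midrange of the $G_i$ tends to 0.

Let $V$ be the maximum of $k$ consecutive $G_i$. Put $p(u)=\mathbb P(V>u)$ and $m=\lfloor N/k\rfloor$. Alternate groups of $k$ indices are independent, so

$$\mathbb P(\max_iG_i>u)\le(m+1)p(u),\qquad \mathbb P(\max_iG_i\le u)\le(1-p(u))^{m/2}.$$

The variable $V$ is a 1-Lipschitz function of a standard Gaussian vector. For such a function, Gaussian isoperimetry [20] states that $\Phi^{-1}(1-p(u+\delta))\ge\Phi^{-1}(1-p(u))+\delta$ for $\delta>0$, where $\Phi$ is the normal distribution function.

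Choose $u_n$ with $p(u_n)=1/m$. Then $mp(u_n+\delta)\to0$ and $mp(u_n-\delta)\to\infty$ for each fixed $\delta>0$. Hence $\max_iG_i-u_n\to0$, and by symmetry $\min_iG_i+u_n\to0$.

It follows that $Q_2$ agrees with $f_i=\mathbf 1\{G_i>0\}$ outside a vanishing fraction of points. By stability we may use the $f_i$ as rows.

Given the two extreme abscissae of $\bar D$, the others form a uniform sample between them. So if $\ell=o(n)$, all but a vanishing fraction of points lie in columns of $P_\ell$ with between $N/(2\ell)$ and $2N/\ell$ points. If $\theta\to\infty$, choose $\ell\le B/2$ with $\ell=o(n)$ and $\ell k/n\to\infty$. The last step of the preceding proof gives the limit 1.

Finally, suppose $\theta\ge2a$ along a subsequence, where $0<a\le1/4$. Take $\ell=\lfloor an/k\rfloor$, so that typical columns have between $k$ and $3k/a$ points. All covariances of the $f_i$ are nonnegative. For $|i-j|\le k/32$, Lemma III.2 gives

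$$\mathrm{Cov}(f_i,f_j)=\tfrac14-\tfrac12\mathbb P(f_i\ne f_j)\ge\tfrac18.$$

The mean of a typical column thus has variance at least $ca$. Since $\mathrm{Var}(\bar p)\to0$, (1) gives $\mathbb E\,\text{U-MIC}_B(\bar D)\ge ca-o(1)$ along the subsequence. ∎

### C. Arbitrary Linear Denoisers

One might hope that splines, series estimators or other weights avoid the problem. Take $x_i=i/n$ and $y_i=h(x_i)+z_i$, with $z$ standard Gaussian. Fix $0<\beta\le1$. Let $\mathcal H$ consist of the functions with $|h|\le1$ and $|h(u)-h(v)|\le|u-v|^\beta$. We identify a function with its vector of values.

The minimax mean squared error over $\mathcal H$ has order $n^{-2\beta/(2\beta+1)}$ [21]. Call a sequence of $n\times n$ matrices $W$ *rate-optimal* if, for some constant $C_0$,

$$\sup_{h\in\mathcal H}\frac1n\mathbb E\|Wy-h\|^2\le C_0\,n^{-2\beta/(2\beta+1)}.\tag{5}$$

Let $D_W=\{(x_i,(Wz)_i)\}_{i=1}^n$ be the output on pure noise.

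**Theorem III.5.** *Let $B\to\infty$. A rate-optimal sequence with $\mathrm{MIC}_B(D_W)\to0$ exists if and only if $B=o(n^{1/(2\beta+1)})$. More precisely, if (5) holds and $B\ge c_0n^{1/(2\beta+1)}$, then $\liminf\mathbb E\,\mathrm{MIC}_B(D_W)$ is at least a positive constant depending only on $\beta,c_0,C_0$.*

*Proof of Theorem III.5.* Put $m=n^{1/(2\beta+1)}$ and $s=m^{-\beta}=\sqrt{m/n}$.

Suppose $B=o(m)$. Use the moving average with $k\asymp n/m$, reusing the first and last complete windows at the ends. Its risk is at most $(k/n)^{2\beta}+1/k$. Its MIC tends to zero by Theorem III.3 and stability.

It remains to prove the last assertion, which gives the converse on passing to a subsequence. Fix a small $a\le c_0/5$, and put $M=\lfloor am\rfloor$ and $L=\lfloor n/(2M)\rfloor$. Form $2M$ consecutive columns of $L$ points and one column for the remainder. With two rows, this grid is within the budget for large $n$.

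Let $\langle\psi_j,v\rangle$ be the mean of $v$ in column $2j-1$ minus its mean in column $2j$. For large $n$ we have $ML\ge n/3$, and so

$$\frac1M\sum_j|\langle\psi_j,v\rangle|\le\frac3n\|v\|_1.\tag{6}$$

Let $\phi_j(x)=\frac12\mathrm{dist}(x,\mathbb R\setminus E_j)^\beta$, where $E_j=((2j-2)L/n,(2j-1)L/n)$. Every signed sum $h_\sigma=\sum_j\sigma_j\phi_j$ belongs to $\mathcal H$. Moreover,

$$\eta:=\langle\psi_j,\phi_j\rangle\asymp(L/n)^\beta\asymp a^{-\beta}s,\qquad\|\phi_j\|\le C\eta\sqrt L.$$

Choose $a$ so small that $\eta\ge6\sqrt{C_0}\,s$. By (5), $\|Wh_\sigma-h_\sigma\|_1\le n\sqrt{C_0}\,s$. Then (6) gives $M^{-1}\sum_j\sigma_j\langle\psi_j,Wh_\sigma\rangle\ge\eta/2$. Averaging over the signs gives $M^{-1}\sum_j\langle\psi_j,W\phi_j\rangle\ge\eta/2$. By Cauchy–Schwarz,

$$\frac1M\sum_j\|W^{\mathsf T}\psi_j\|\ge\frac c{\sqrt L}\ge c\sqrt a\,s.$$

Put $\xi=Wz/s$. Each $\langle\psi_j,\xi\rangle$ is Gaussian, so $M^{-1}\sum_j\mathbb E|\langle\psi_j,\xi\rangle|\ge2\gamma$ with $\gamma=c\sqrt a$. Taking $h=0$ in (5) gives $\mathbb E\|\xi\|^2\le C_0n$.

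Clip the entries of $\xi$ to $[-\tau,\tau]$, where $\tau=3C_0/\gamma$. Entry $i$ changes by at most $\xi_i^2/\tau$. By (6), the clipped vector $\tilde\xi$ satisfies $M^{-1}\sum_j\mathbb E|\langle\psi_j,\tilde\xi\rangle|\ge\gamma$.

Let $p_j(t)$ be the fraction of column $j$ with $\xi_i>t$. Then

$$\langle\psi_j,\tilde\xi\rangle=\int_{-\tau}^{\tau}\big(p_{2j-1}(t)-p_{2j}(t)\big)\,dt.$$

So some $t$ satisfies $M^{-1}\sum_j\mathbb E|p_{2j-1}(t)-p_{2j}(t)|\ge\gamma/(2\tau)$. Cut the rows at $st$. By (1) and Jensen's inequality,

$$\mathbb EI(P;Q)\ge\frac Ln\sum_j\mathbb E\big(p_{2j-1}(t)-p_{2j}(t)\big)^2\ge\frac{\gamma^2}{12\tau^2}.\qquad∎$$

### D. Two Smoothed Variables

In a dataset with many variables, several may be smoothed over the same neighborhoods and then compared with each other. Let $w_1,\dots,w_N$ be the rows of the smoother. We assume that they have equal Euclidean norm, which we scale to 1.

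Write $j\sim i$ if $\langle w_i,w_j\rangle\ne0$. Call the smoother *local* if, for a fixed $\mu_0>0$, every $i$ has at most $N^{1-\mu_0}$ indices $j\sim i$. We assume no ordering, symmetry or positivity of the weights, and we do not use (3).

For independent standard Gaussian vectors $z,z'$, put

$$G_i=\langle w_i,z\rangle,\qquad G_i'=\langle w_i,z'\rangle,\qquad D=\{(G_i,G'_i)\}_{i=1}^N.$$

Let $d_{ij}=\|w_i-w_j\|$ and $\kappa_{ij}(\ell)=\min(\ell,2/d_{ij})\in[1,\ell]$, where $2/0=\infty$. Define

$$A_i(\ell,q)=\frac1N\sum_j\kappa_{ij}(\ell)\kappa_{ij}(q),\qquad a_i(\ell)=\frac1N\sum_{j\sim i}\kappa_{ij}(\ell),$$

$$J(\ell,q)=\frac1N\sum_i\log\frac{A_i(\ell,q)}{A_i(\ell,1)A_i(1,q)}.\tag{7}$$

The quantity $A_i$ measures how crowded the cell of point $i$ is. Every summand in (7) is nonnegative by Chebyshev's sum inequality, since both kernels decrease with $d_{ij}$.

Put $q_0=\lceil e^{(\log N)^{1/4}}\rceil$ and $q_1=\lceil e^{(\log N)^{1/2}}\rceil$. Both are $N^{o(1)}$. Finally, let

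$$\Lambda(B)=\max\Big\{\frac{J(\ell,q)}{\log q}:\ q_0\le q\le\ell,\ \ell q\le B\Big\},$$

with $\Lambda(B)=0$ if the set is empty.

**Theorem III.6.** *Consider any sequence of local smoothers with rows of equal norm, and let $4\le B\le N$.*

*(a) We have $\Lambda(B)-o_P(1)\le\text{U-MIC}_B(D)\le\Lambda(Bq_1^2)+o_P(1)$.*

*(b) If $\max_ia_i(B)\le N^{-\gamma}$ for a fixed $\gamma>0$, then both $\mathrm{MIC}_B(D)$ and $\text{U-MIC}_B(D)$ equal $\Lambda(B)+o_P(1)$.*

The proof needs one lemma for fine grids and one for grids with few rows.

**Lemma III.7.** *With probability tending to 1, simultaneously for $1\le\ell,q\le N$,*

$$H(P_\ell,Q_q)=\frac1N\sum_i\log\frac{\ell q}{A_i(\ell,q)}+O(\log\log N).$$

*Consequently $I(P_\ell;Q_q)=J(\ell,q)+O(\log\log N)$.*

*Proof of Lemma III.7.* Put $T=3\sqrt{\log N}$. With probability tending to 1, $|G_i|\le T$ and $|G_i-G_j|\le Td_{ij}$ for all $i,j$, and likewise for $G'$. A greedy choice yields at least $N^{\mu_0}$ mutually orthogonal rows, so both ranges are also at least 1 with probability tending to 1. We work on these events.

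For the lower bound, let $M_i$ be the fraction of indices $j$ with $|G_i-G_j|\le2T/\ell$ and $|G'_i-G'_j|\le2T/q$. The cell of point $i$ has mass at most $M_i$. The two differences are independent $N(0,d_{ij}^2)$ variables, so $\mathbb EM_i\le T^2A_i(\ell,q)/(\ell q)$.

Apply Markov's inequality to the $O(\log^2N)$ pairs of powers of two. With probability tending to 1, all of them satisfy

$$\frac1N\sum_i\frac{\ell q\,M_i}{A_i(\ell,q)}\le C\log^4N.$$

Rounding $\ell,q$ down to powers of two can only increase $M_i$, and changes $A_i/(\ell q)$ by a factor of at most 4. The bound therefore holds for all $\ell,q$. Since $H(P_\ell,Q_q)\ge-N^{-1}\sum_i\log M_i$, Jensen's inequality gives the lower bound.

For the upper bound, let $r$ range over $2,1,\frac12,\dots,2^{-\lceil\log_2N\rceil}$. Put $\kappa_r(\ell)=\min(\ell,2/r)$, and let $\pi_i(r)$ be the fraction of $j$ with $d_{ij}\le r$. Then

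$$A_i(\ell,q)\le4\sum_r\pi_i(r)\kappa_r(\ell)\kappa_r(q).$$

Choose $r_i$ whose summand is at least $cA_i(\ell,q)/\log N$. Classify the indices by $r_i$ and by the power of two $\pi$ with $\pi\le\pi_i(r_i)<2\pi$. There are $O(\log^2N)$ classes.

In the class $(r,\pi)$, take a maximal subset whose rows are pairwise more than $2r$ apart. Their balls of radius $r$ are disjoint, so the subset has at most $1/\pi$ members. Every row in the class is within $2r$ of one of them.

The data points of the class thus lie in at most $1/\pi$ squares of side $4rT$. Each square meets at most $(4rT\ell+2)(4rTq+2)$ cells. So the class of $i$ occupies at most

$$\frac{CT^2\ell q}{\pi\,\kappa_r(\ell)\kappa_r(q)}\le C\log^2N\,\frac{\ell q}{A_i(\ell,q)}$$

cells. Conditioning on the class costs $O(\log\log N)$ in entropy, which proves the upper bound. The formula for $I$ follows from the cases $(\ell,1)$, $(1,q)$ and $(\ell,q)$. ∎

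An error of order $\log\log N$ is too large when there are few rows. For those grids we use a different bound.

**Lemma III.8.** *Let $S_\ell=\{i:a_i(\ell)>q_0^{-2}\}$. Uniformly over powers of two $2\le\ell\le N$, over $2\le q\le q_0$, and over all grids with at most $\ell$ columns and $q$ rows,*

$$I(P;Q)\le\big(|S_\ell|/N+o_P(1)\big)\log q.$$

*Proof of Lemma III.8.* Put $\lambda=\lceil\log N\rceil$. Divide the first axis into $\ell'=\lambda\ell$ bins and the second into $q'=\lambda q_0$ bins, each of equal standard Gaussian measure. We claim that

$$\ell'\,\mathbb P(G_i,G_j\text{ share a bin})\le C\log N\;\kappa_{ij}(\ell).\tag{8}$$

The left side is at most $\lambda\ell$, so it suffices to bound it by $C\log N/d_{ij}$. It equals $\sum_b\mathbb P(G_j\in b\mid G_i\in b)$. All bounded bins lie in $[-T,T]$, with $T$ as above, and 0 is a bin boundary. Put $\rho=\langle w_i,w_j\rangle$.

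- If $\rho\ge0$, the conditional variance is $1-\rho^2\ge d_{ij}^2/2$. The conditional density is at most $1/d_{ij}$, so the sum is at most $2+2T/d_{ij}$.
- If $-1<\rho<0$, a point $y$ with the sign of $G_i$ is at distance at least $|y|$ from the conditional mean. The conditional density there is at most $1/|y|$. All but four bins lie in $1/\ell'\le|y|\le T$, so the sum is at most $4+2\log(T\ell')$. If $\rho=-1$, the sum is zero.

Since $d_{ij}\le2$, this proves (8).

Let $Q'$ be the bin on the second axis. Let $P'$ be the bin on the first axis for $i\notin S_\ell$, and a single extra label for $i\in S_\ell$. Put $\pi=|S_\ell|/N$. The empirical law $\hat\nu$ of $(P',Q')$ has as its mean a product law $\nu$. The cell masses of $\nu$ are $(1-\pi)/(\ell'q')$ for ordinary labels and $\pi/q'$ for the extra label.

Only pairs $j\sim i$ contribute to the variances of the cell counts. By (8),

$$\mathbb E\chi^2(\hat\nu\|\nu)\le Cq'\log N\max_{i\notin S_\ell}a_i(\ell)+q'N^{-\mu_0}=O\Big(\frac{\log^2N}{q_0}\Big).$$

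There are $O(\log N)$ values of $\ell$, so these divergences tend to zero uniformly. Because $\nu$ is a product law, $I(P';Q')\le\mathrm{KL}(\hat\nu\|\nu)\le\chi^2(\hat\nu\|\nu)=o_P(1)$. The total variation distance between $\hat\nu$ and $\nu$ is also $o_P(1)$.

Any grid in the statement splits at most a fraction $1/\lambda$ of the bins on each axis. The corresponding classes of $P'$ and $Q'$ therefore have empirical mass $o_P(1)$. Applying (2) once on each axis gives

$$I(P;Q)\le I(P';Q')+(\pi+o_P(1))\log q.\qquad∎$$

*Proof of Theorem III.6.* By symmetry we may treat grids with $q\le\ell$.

(a) By Lemma III.7, the best score of a uniform grid with $q\ge q_0$ is $\Lambda(B)+o_P(1)$. This gives the lower bound.

For $q<q_0$, round $\ell$ up to a power of two, which is still at most $B$. By Lemma III.8, it suffices to prove $|S_\ell|/N\le\Lambda(Bq_1^2)+o(1)$.

Put $\ell_1=\max(\ell,q_1)$, so that $\ell_1q_1\le Bq_1^2$. Take $i\in S_\ell$ and write $a=a_i(\ell_1)>q_0^{-2}$. Indices with $d_{ij}>2/q_1$ contribute at most $q_1N^{-\mu_0}\le a/2$ to $a$. Orthogonal rows have $\kappa_{ij}\le\sqrt2$. For large $N$ it follows that

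$$A_i(\ell_1,q_1)\ge\frac{q_1a}{2},\qquad A_i(\ell_1,1)\le\sqrt2+a\le3q_0^2a,\qquad A_i(1,q_1)\le2.$$

The summand of $i$ in $J(\ell_1,q_1)$ is thus at least $\log(q_1/(12q_0^2))=(1-o(1))\log q_1$. All other summands are nonnegative, which proves (a).

(b) The sets $S_\ell$ with $\ell\le B$ are empty for large $N$. By Lemma III.8, all grids with $q<q_0$ score $o_P(1)$.

Now let $q\ge q_0$. Since $A_i(\ell,1)\le2$, Lemma III.7 gives $H(P_\ell)\ge\log\ell-O(\log\log N)$. If $P$ has at most $\ell$ intervals, its common refinement with $P_\ell$ has at most $2\ell$. Hence $H(P|P_\ell)=O(\log\log N)$, and similarly for $H(Q|Q_q)$. Therefore

$$I(P;Q)\le I(P_\ell;Q_q)+H(P|P_\ell)+H(Q|Q_q)\le J(\ell,q)+O(\log\log N).$$

So $\mathrm{MIC}_B(D)\le\Lambda(B)+o_P(1)$. Part (a) supplies the matching lower bound. ∎

## IV. Results for Common Smoothers

We first return to the detector of [1]. Its window for Hölder order $\beta$ is $k\asymp n^{2\beta/(2\beta+1)}$, and its default budget is $B\asymp n^{0.6}$. Thus $\theta\asymp n^{0.6-1/(2\beta+1)}$. By Theorem III.4, its score on independent Gaussian data tends to 0 for $\beta<1/3$ and to 1 for $\beta>1/3$. In the Lipschitz case $\beta=1$, a vanishing score requires $B=o(n^{1/3})$.

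Proposition III.1 and Theorems III.3 and III.4 show that choosing $kB=o(n)$ repairs the detector. For the MIC there is a second repair, which keeps both the window and the budget.

**Corollary IV.1.** *Assume (3), $B=o(n)$ and $\mathbb EY^2<\infty$. Add independent $N(0,\varepsilon_n^2)$ variables to the $\bar y_i$, where $\varepsilon_n\to0$ and $k\varepsilon_n^2\to\infty$. The resulting MIC tends to 0 if $X$ and $Y$ are independent, and to 1 if $\mathbb E[Y|X]$ has no atoms.*

*Proof of Corollary IV.1.* Under independence, subtract $\mathbb EY$ and divide by $\varepsilon_n$. Given the sample, the responses are independent $N(\delta_i,1)$ variables, where $\mathbb E|\delta_i|\le\sqrt{\mathrm{Var}(Y)/(k\varepsilon_n^2)}\to0$. They can be coupled to agree with an i.i.d. standard Gaussian sample outside a vanishing fraction of points. Now use stability and the upper bound of Theorem III.3 with window 1. For the second claim, the proof of Proposition III.1(a) applies unchanged. ∎

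Next we evaluate Theorem III.6 for three smoothers. Each reduces the noise variance by a factor of order $k$.

**Corollary IV.2.** *Let $k\asymp n^{1-\mu}$ and $B=\lfloor n^\alpha\rfloor$, where $0<\mu,\alpha<1$. Apply the same smoother to two independent sequences of $n$ i.i.d. standard Gaussian variables, discarding incomplete windows. The MIC and the U-MIC between the outputs both have the limit in Table I.*

**Table I.** Limiting score between two independent smoothed variables.

| Smoother | Limit | At $\alpha=0.6,\ \mu=0.2$ |
|---|---|---|
| Moving average of $k$ points | $0$ | $0$ |
| Weights proportional to $K((j-i)/k)$, with $K\not\equiv0$ Lipschitz on $\mathbb R$ and supported in $[-1,1]$ | $\max(0,\,1-2\mu/\alpha)$ | $1/3$ |
| Each point replaced by the mean of its block, for disjoint blocks of $k$ points | $0$ if $\alpha<\mu$; $1$ if $\alpha>\mu$ | $1$ |

*Proof of Corollary IV.2.* All three smoothers are local, have rows of equal norm, and have $N\sim n$. Let $q\le\ell$ and $\ell q\le B$. Constants may depend on $K$.

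For the moving average, $d_{ij}^2=2\min(1,|i-j|/k)$. Hence $a_i(B)\le B/N+Ck/N$ and

$$A_i(\ell,q)\le2+\frac BN+\frac CN\sum_{u=1}^k\frac ku=O(1).$$

So $J=O(1)$, and Theorem III.6(b) gives the limit 0.

For the Lipschitz kernel, $d_{ij}\asymp\min(1,|i-j|/k)$. The upper estimate follows from the Lipschitz condition. The lower one follows from shift invariance and the triangle inequality, since rows more than $2k$ apart are at distance $\sqrt2$. Consequently

$$a_i(B)\le\frac BN+C\frac kN\log N,\qquad A_i(\ell,q)\le3+C\frac{qk}N\log N.$$

At least $ck/\ell$ indices $j$, counting $j=i$, have $d_{ij}\le2/\ell$. So $A_i(\ell,q)\ge\max(1,cqk/N)$. The denominators in (7) are bounded, and therefore

$$J(\ell,q)=\log(1+qk/N)+O(\log\log N).$$

Maximizing over $q_0\le q\le\sqrt B$ gives $\Lambda(B)\to\max(0,1-2\mu/\alpha)$. Theorem III.6(b) applies.

For block means, $A_i(\ell,q)\asymp1+\ell qk/N$ and $a_i(B)=Bk/N$. If $\alpha<\mu$, part (b) gives the limit 0. If $\alpha>\mu$, take $\ell=N/k$ and $q=q_0$. Then $J(\ell,q)=\log q-O(1)$, and part (a) gives the limit 1 for both scores. ∎

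Two passes of the moving average give the triangular kernel, which belongs to the second row of Table I. With $k\asymp n^{4/5}$ and the default budget, two independent Gaussian variables therefore have limiting score 0 after one pass and $1/3$ after two.

## V. Conclusion

We have determined when neighbor averaging preserves the ability of the MIC to recognize independence. Under (3), the condition is $kB=o(n)$ for every non-constant response law, and it is the same for the U-MIC in the Gaussian model of [1]. In Gaussian regression over a Hölder class of order at most 1, no rate-optimal linear denoiser permits a larger order of budget than the moving average. When two Gaussian variables share a local smoother with rows of equal norm, the distances between those rows govern the spurious score.

We have not identified the limiting score when $kB/n$ tends to a positive constant, and Theorems III.4–III.6 are proved only for Gaussian noise. The error terms in Theorem III.6 decay slowly, so Table I gives limits and may be far from the scores at moderate sample sizes.
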